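# How Much Can More Recent Data Slow Down an Asynchronized Iteration?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Elsner and Neumann showed by an example that an asynchronized block iteration, whose iteration matrix is nonnegative with spectral radius less than 1, can converge more slowly when some of its time lags are shortened. We determine the worst case of this anomaly. The slowdown is measured by the ratio of the logarithms of the two rates of convergence. Its supremum is taken over all such matrices, of all orders, and all sequences of lags bounded by $T$. When $m$ blocks are updated cyclically, the supremum is 1 for $T\le m+1$. For $T\ge m+2$, with $\kappa=m\lceil (T-1)/m\rceil$, it is $\frac12(\kappa+\sqrt{\kappa^2+4})$, unless $m$ divides $T-2$, in which case it is $\frac12(\kappa+\sqrt{\kappa^2-4(m-1)})$. Over all orders of updating in which each block occurs at least once in every $S$ steps, the supremum is $T+S-2$, provided $S,T\ge3$.

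## 1. INTRODUCTION

Elsner, Neumann, and Vemmer [6] proved that the asynchronized block Jacobi method for a monotone system, run cyclically with a constant time lag, cannot become slower when the lag is reduced. Elsner and Neumann [5] took up variable lags. They gave a sufficient condition for the same conclusion and an example in which it fails. The purpose of this paper is to find out how badly it can fail.

The model is that of [5, (1.3)]. Let $B=(b_{\mu\nu})$ be a nonnegative $n\times n$ matrix with $\beta=\rho(B)<1$. Partition the indices into $m$ nonempty blocks, and let $E_1,\dots,E_m$ be the corresponding coordinate projections. At time $i$, block $j_i$ of an approximate solution of $x=Bx+c$ is recomputed from the approximation of $t_i$ steps earlier, where $1\le t_i\le T$. The errors satisfy

$$e^{(i)}=(I-E_{j_i})e^{(i-1)}+E_{j_i}Be^{(i-t_i)},\qquad i=1,2,\dots,\tag{1.1}$$

with $e^{(i)}=e^{(0)}$ for $i<0$. Following Bru, Elsner, and Neumann [3], we call $\{j_i\}$ *regulated with computation cycle $S$* if each of $1,\dots,m$ occurs among any $S$ consecutive terms. We call it *cyclic* if $j_i\equiv i\pmod m$. The rate of convergence is

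$$\mathscr R(t)=\mathscr R(\{j_i\},\{t_i\})=\sup_{e^{(0)}}\ \limsup_{i\to\infty}\|e^{(i)}\|^{1/i}.$$

As $B\ge0$, the supremum is attained at every positive starting vector.

Consider two processes with the same $B$ and $\{j_i\}$ whose lags satisfy

$$1\le s_i\le r_i\le T,\qquad i=1,2,\dots.\tag{1.2}$$

By [5, Theorem 3], $\mathscr R(s)\le\mathscr R(r)$ if $\{j_i\}$ is regulated and $s_i-r_k\le i-k$ whenever $i\ge k$. In the example of [5], on the other hand, $\mathscr R(s)=\beta^{2/5}$ and $\mathscr R(r)=\beta^{3/5}$. There the process with the more recent data needs $3/2$ times as many steps per digit of accuracy. We ask for the least exponent $C$ such that (1.2) always implies

$$\mathscr R(s)^C\le\mathscr R(r).\tag{1.3}$$

Let $\Gamma_{\rm cyc}(m,T)$ be this exponent for the cyclic order on $m$ blocks. Let $\Gamma_{\rm reg}(S,T)$ be the exponent for all regulated orders with computation cycle $S$, on any number of blocks. In both cases $n$, $B$, the partition, and the lags satisfying (1.2) are arbitrary.

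A scalar example shows that the effect can be large. Let $n=m=1$ and $T\ge3$. Let $\{r_i\}$ have period $N=kT+1$, where a period consists of a single 1 followed by $k$ copies of the string $(1,\dots,1,T,2)$ of length $T$. Obtain $\{s_i\}$ by changing the last entry of each period from 2 to 1. Tracing $e^{(i)}=\beta e^{(i-t_i)}$ backwards gives

$$\mathscr R(s)=\beta^{(k+1)/N},\qquad \mathscr R(r)=\beta^{(k(T-1)+1)/N}.$$

Thus shortening one lag per period by one unit can cost a factor arbitrarily close to $T-1$.

To state the general answer, put

$$\kappa=m\left\lceil\frac{T-1}{m}\right\rceil,\qquad 
\varepsilon=\begin{cases}1&\text{if } m\nmid T-2,\\ 1-m&\text{if } m\mid T-2,\end{cases}\qquad 
C_{m,T}=\frac{\kappa+\sqrt{\kappa^2+4\varepsilon}}2$$

for $T\ge m+2$. We shall prove that

$$\Gamma_{\rm cyc}(m,T)=\begin{cases}1&\text{if } T\le m+1,\\ C_{m,T}&\text{if } T\ge m+2,\end{cases}\tag{1.4}$$

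and that

$$\Gamma_{\rm reg}(S,T)=T+S-2\qquad\text{for } S,T\ge3.\tag{1.5}$$

In the cyclic order, then, the anomaly is absent up to $T=m+1$, and at $T=m+2$ its worst case already exceeds $2m-1$. For two blocks and $T=3,4,5,6$, the values in (1.4) are $1$, $2+\sqrt3$, $2+\sqrt5$, and $3+2\sqrt2$.

The best earlier estimate we know of comes from the bound $\mathscr R(s)\le\beta^{1/(T+S-1)}$ of [5, Theorem 4]. Together with the elementary inequality $\mathscr R(r)\ge\beta$, it gives (1.3) with $C=T+S-1$. Later work, such as that of Feyzmahdavian and Johansson [7], bounds the rate of a single process. For random blocks and independent random lags, Wu, Liu, Magnússon, and Johansson [11] obtain an upper bound which is monotone in the distribution of the lags. Such bounds do not compare the true rates of two processes. Our question is in the spirit of Graham's bounds for scheduling anomalies [9].

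In Section 2 we prove the upper bounds and state the theorem on their sharpness, which is the harder part. In Section 3 we translate lower bounds into a problem about two walkers on a periodic set of integers. That problem is easy if the walkers may use different sets, which amounts to giving the two processes different matrices. In Section 4 we show how to make one set serve for both. For the Perron–Frobenius theory that we use, see Berman and Plemmons [1].

## 2. MAIN RESULTS

Let $\{j_i\}$ be regulated with computation cycle $S$. Call a pair $(i,\mu)$ *active* if the index $\mu$ lies in block $j_i$. For $i\ge T+S$, let $\pi_t(i,\nu)$ be the last time, not later than $i-t_i$, at which the block of $\nu$ is updated. Then $t_i\le i-\pi_t(i,\nu)\le t_i+S-1$, and for active pairs (1.1) becomes

$$e^{(i)}_\mu=\sum_\nu b_{\mu\nu}\,e_\nu^{(\pi_t(i,\nu))}.\tag{2.1}$$

Our first lemma compares two processes by measuring the steps in (2.1) with a suitable clock $\theta$.

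LEMMA 1. *Let $C>0$. Suppose that there are a real sequence $\{\theta(i)\}$ with bounded increments and numbers $w_{\mu\nu}>0$ such that*

$$\theta(i)-\theta(\pi_r(i,\nu))\ge w_{\mu\nu}\quad\text{and}\quad\theta(i)-\theta(\pi_s(i,\nu))\le Cw_{\mu\nu}\tag{2.2}$$

*for all active $(i,\mu)$ with $i\ge T+S$ and all $\nu$. Then* (1.3) *holds.*

*Proof.* If $\rho(B)=0$, then $n$ applications of (2.1) show that the errors eventually vanish. Assume $\rho(B)>0$, and put $B(z)=(b_{\mu\nu}z^{w_{\mu\nu}})$ for $z\ge1$. The spectral radius of $B(z)$ is continuous, strictly increasing, and unbounded, so it equals 1 at some $z_0>1$. Let $\vartheta=\liminf\theta(i)/i$, and start both processes from a positive vector.

Choose $v\ge0$, $v\neq0$, with $B(z_0)v=v$. If $v_\mu>0$, then $b_{\mu\nu}v_\nu>0$ for some $\nu$. Hence the errors remain positive on the support of $v$. For the process with lags $r_i$ there is therefore an $\alpha>0$ such that

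$$e_\mu^{(i)}\ge\alpha v_\mu z_0^{-\theta(i)}$$

for all active pairs with $i<T+S$. This extends to all active pairs by induction, since (2.1) and (2.2) give

$$e_\mu^{(i)}\ge\alpha z_0^{-\theta(i)}\sum_\nu b_{\mu\nu}z_0^{w_{\mu\nu}}v_\nu=\alpha v_\mu z_0^{-\theta(i)}.$$

Each component is updated at least once in $S$ steps, and $\theta$ has bounded increments. Thus $\mathscr R(r)\ge z_0^{-\vartheta}$.

Now let $1<z<z_0$, and choose a positive vector $u$ with $B(z)u\le u$. For the process with lags $s_i$, the same induction with the second inequality in (2.2) gives $e_\mu^{(i)}\le\alpha' u_\mu z^{-\theta(i)/C}$ for some $\alpha'$ and all active pairs. Hence $\mathscr R(s)^C\le z^{-\vartheta}$. Let $z\uparrow z_0$. ∎

Our clocks will discount some of the times at which both processes use old data. Let $\chi_h(i)$ be the largest cardinality of a subset of $\{k:1\le k\le i,\ s_k\ge2\}$ whose elements are at least $h$ apart.

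LEMMA 2. *Assume* (1.2), *and let $1\le d<i$. Then the difference $\chi_h(i)-\chi_h(i-d)$*

(a) *lies between $0$ and $\lceil d/h\rceil$;*

(b) *is at least $1$ if $s_i\ge2$ and $d\ge h$;*

(c) *is $0$ if $d=r_i=1$.*

*Proof.* Among $d$ consecutive integers, at most $\lceil d/h\rceil$ can be mutually at least $h$ apart, which gives (a). In (b), the time $i$ can be adjoined to any set counted by $\chi_h(i-d)$. In (c), we have $s_i=1$. ∎

THEOREM 1. *Let $B\ge0$, $\rho(B)<1$, and assume* (1.2). *Then $\mathscr R(s)^C\le\mathscr R(r)$ with*

(i) *$C=1$, if $\{j_i\}$ is cyclic and $T\le m+1$;*

(ii) *$C=C_{m,T}$, if $\{j_i\}$ is cyclic and $T\ge m+2$;*

(iii) *$C=T+S-2$, if $\{j_i\}$ is regulated with computation cycle $S$ and $T\ge2$.*

*Proof.* (i) We use monotonic sequences, as do Bertsekas and Tsitsiklis [2] and Elsner and Neumann [5]. Start both processes from a positive $v$ with $Bv\le v$, and denote their errors by $e_s^{(i)}$ and $e_r^{(i)}$.

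We claim that $e_r^{(i)}\le e_r^{(i-1)}$ for all $i$, and argue by induction. Only block $j_i$ changes at time $i$. For $i\le m$ its old value is that of $v$, and $Be_r^{(i-r_i)}\le Bv\le v$. For $i>m$ its old value was computed from the iterate with index

$$i-m-r_{i-m}\le i-m-1\le i-r_i,$$

so the claim again follows from the inductive hypothesis. A second induction, using $e_s^{(i-s_i)}\le e_r^{(i-s_i)}\le e_r^{(i-r_i)}$, gives $e_s^{(i)}\le e_r^{(i)}$.

(ii) Let $(i,\mu)$ be active. Let $a\in\{1,\dots,m\}$ be congruent modulo $m$ to the block number of $\mu$ minus that of $\nu$. Then

$$i-\pi_t(i,\nu)=a+m\left\lceil\frac{t_i-a}m\right\rceil\le D_a:=a+m\left\lceil\frac{T-a}m\right\rceil.$$

We have $D_a\ge a+m$ and $D_1=\kappa+1$. If $m\ge2$, then $D_2=\kappa+1+\varepsilon$, and $D_a\le D_2+a-2$ for $a\ge2$.

The number $C$ is the larger zero of $x^2-\kappa x-\varepsilon$. Since $\kappa\ge2m$, the value of this polynomial at $m+1$ is at most $(m+1)(1-m)+m-1\le0$. Therefore

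$$C\ge m+1>|\varepsilon|.\tag{2.3}$$

Put $\lambda=1-\varepsilon/C$. Then $0<\lambda<2$, and $\lambda=1$ if $m=1$, so that always $\lambda\le m$. Define

$$\theta(i)=i-\lambda\chi_{m+1}(i),\qquad w_1=1,\qquad w_a=a-\lambda\quad(a\ge2),$$

and let $w_{\mu\nu}=w_a$. We verify (2.2).

First let $d=i-\pi_r(i,\nu)=a+km$. If $d=1$, then $r_i=1$, and Lemma 2(c) gives $\theta(i)-\theta(i-d)=w_1$. If $a=1$ and $k\ge1$, then $\lceil d/(m+1)\rceil\le k$. If $a\ge2$, then $\lceil d/(m+1)\rceil\le k+1$. In these last two cases Lemma 2(a) gives

$$\theta(i)-\theta(i-d)\ge w_a+k(m-\lambda)\ge w_a.$$

Next let $d=i-\pi_s(i,\nu)$. If $d=a$, then $\theta(i)-\theta(i-d)\le a\le D_a-\lambda$. If $d>a$, then $s_i\ge2$ and $d\ge m+1$, and Lemma 2(b) gives the same bound $D_a-\lambda$. Finally,

$$D_1-\lambda=\kappa+\varepsilon/C=Cw_1,$$

while for $a\ge2$

$$D_a-\lambda\le C+\varepsilon+a-2=C(2-\lambda)+a-2\le Cw_a.$$

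Thus Lemma 1 applies.

(iii) Take $\theta(i)=i-\chi_2(i)$ and $w_{\mu\nu}=1$. For $d=i-\pi_r(i,\nu)$, the difference $\theta(i)-\theta(i-d)$ equals 1 if $d=1$, and is at least $d-\lceil d/2\rceil\ge1$ otherwise. For $d=i-\pi_s(i,\nu)$, it is at most $S\le T+S-2$ if $s_i=1$. If $s_i\ge2$, it is at most $d-1\le T+S-2$ by Lemma 2(b). Again Lemma 1 applies. ∎

The exponents in (ii) and (iii) cannot be lowered. By a *cyclic permutation matrix* we mean the matrix of a permutation consisting of a single cycle.

THEOREM 2. *Consider either of the following cases:*

(C) *$m\ge1$, $T\ge m+2$, and $C=C_{m,T}$;*

(R) *$m=2$, $S\ge3$, $T\ge3$, and $C=T+S-2$.*

*Let $0<\beta<1$ and $\sigma<C$. Then there are a cyclic permutation matrix $P$, a partition of its indices into $m$ blocks, and periodic sequences $\{j_i\}$, $\{s_i\}$, $\{r_i\}$ satisfying* (1.2), *such that for $B=\beta P$*

$$\frac{\log\mathscr R(r)}{\log\mathscr R(s)}>\sigma.$$

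*The sequence $\{j_i\}$ is cyclic in case* (C), *and regulated with computation cycle $S$ in case* (R).

The proof occupies Sections 3 and 4. Since the choice $s=r$ excludes exponents below 1, the two theorems give the following.

COROLLARY 1. *The formulas* (1.4) *and* (1.5) *hold.*

REMARK. The parameters omitted from (1.5) need no new argument. If $T\le2$, then (1.2) implies the condition of [5, Theorem 3], and the exponent is 1. If $S\le2$, then $m\le S$ and every regulated sequence is cyclic after renumbering the blocks, so (1.4) applies.

## 3. LOWER BOUNDS ON THE SLOWDOWN

For $B=\beta P$ the sum in (2.1) has a single term. Read backwards in time, (2.1) then describes a walk along the cycle of $P$, each step of which contributes a factor $\beta$. We set up a language for such walks, treating cases (C) and (R) together. Congruences are modulo $m$ unless another modulus is named.

DEFINITION 1. A *period* of a set $X\subseteq\mathbb Z$ is a positive multiple $W$ of $m$ with $X+W=X$. A *track* is a set $X$ which has a period, contains $0,\dots,m-1$, and has consecutive elements differing by at most $\min(2,m)$. The successor of $p$ in $X$ is denoted by $p^+$.

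Suppose that each time $\tau$ carries a *label* $l_\tau$, which is a residue modulo $m$, and a lag $t_\tau\in\{1,\dots,T\}$. A walker on $X$ obeys the following rule. Having visited $p$ at time $\tau$, it rests until time $\tau+t_\tau$. It then visits $p^+$ at the first time $\tau'\ge\tau+t_\tau$ with $l_{\tau'}\equiv p^+$. A walker *started at* $x\in\mathbb Z$ at time 0 makes its first visit to the least $p\ge x$ in $X$, at the first time $\tau\ge0$ with $l_\tau\equiv p$.

Labels with $l_{\tau+1}\equiv l_\tau+1$ for all $\tau$ are called cyclic. A sequence of labels is *admissible* if, in case (C), it is cyclic, and if, in case (R), it has no $S$ consecutive equal terms. Cyclic labels are admissible in both cases.

DEFINITION 2. A *program* is a finite sequence $(l_\tau,t_\tau)$, $0\le\tau<N$, with admissible labels. It *carries $x$ to $x'>x$ on $X$* if

- $l_0\equiv x$ and $l_{N-1}\equiv x'-1$, and
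- the walker started at $x$ visits exactly the points of $X\cap[x,x')$ before time $N$, and has finished resting by time $N$.

A program carrying $x$ to $x'$, followed by one carrying $x'$ to $x''$, is a program carrying $x$ to $x''$. The conditions on the first and last labels preserve admissibility. The property in Definition 2 is invariant under translation by a period. It depends only on $X\cap[x,x']$, because $x'+1\in X$ whenever $x'\notin X$.

Two programs with cyclic labels will be used repeatedly. Note that $T\ge m+1$ in both cases.

(P1) The single lag 1 carries $x$ to $x+1$.

(P2) The $m+1$ lags $(m+1,1,\dots,1)$ carry $x$ to $x+1$ if $x\in X$, and to $x+m+1$ if $x\notin X$.

DEFINITION 3. Let $X$ and $Y$ be tracks. We call $(x,y)\to(x',y')$ a *move on $(X,Y)$* if there are two programs with the same labels, and with lags $s_\tau\le r_\tau$, such that the first carries $x$ to $x'$ on $X$ and the second carries $y$ to $y'$ on $Y$. The *slope* of the move is $(y'-y)/(x'-x)$. We denote by $g(X,Y)$ the supremum of all $\sigma$ for which there are moves of slope at least $\sigma$ with $x'-x$ arbitrarily large.

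Moves can be concatenated. On any pair of tracks, and from any $(x,y)$ with $x\equiv y$, there are moves with the displacements

$$(1,1)\quad\text{and}\quad(m+2,2).\tag{3.1}$$

For the first, use (P1). For the second, let all $s_\tau=1$, and for the $r_\tau$ use (P2) followed by (P1) if $y\in Y$, and (P1) followed by (P2) otherwise. In particular $g(X,Y)\ge1$.

Below, "for sufficiently divisible $M$" means "for all positive multiples $M$ of some positive integer."

LEMMA 3. *Let $\sigma$ be rational, with $\sigma=1$ or $1<\sigma<g(X,Y)$. Then $(0,0)\to(M,\sigma M)$ is a move on $(X,Y)$ for sufficiently divisible $M$.*

*Proof.* The case $\sigma=1$ follows from (3.1). Otherwise let $W$ be a common period of $X$ and $Y$. Modulo $W$, sums of the vectors (3.1) exhaust the finite group of pairs $(x,y)$ with $x\equiv y\pmod m$. Hence any move can be extended at both ends, by a bounded number of moves (3.1), so as to begin and end in $W\mathbb Z^2$.

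Apply this to a long move of slope at least $\sigma'$, where $\sigma<\sigma'<g(X,Y)$. After a translation we obtain a move $(0,0)\to(u,v)\in W\mathbb Z^2$ with $v/u>\sigma$. Write $(1,\sigma)=\alpha(u,v)+\alpha'(1,1)$ with positive rationals $\alpha,\alpha'$. Repeat this move $\alpha M$ times, and then the move $(1,1)$ another $\alpha'M$ times. ∎

The rate of convergence is governed by the slowest walker, so we must control all walkers at once. We do this by merging them in pairs, a standard device for synchronizing automata (see Černý [4]).

LEMMA 4. *Let $W$ be the least period of a track $X$. Some program with cyclic labels carries every multiple of $m$ to a multiple of $W$.*

*Proof.* Follow the walkers started at $0,m,\dots,W-m$. Under (P1) and (P2) their positions remain congruent modulo $m$, and positions which are congruent modulo $W$ remain so.

Suppose that two positions differ by $d$ modulo $W$, where $0<d<W$. Since $d$ is a multiple of $m$ but not a period, counting residues modulo $W$ shows that $X-d\not\subseteq X$. Choose $p\notin X$ with $p+d\in X$. Use (P1) to bring the two walkers to $p$ and $p+d$ modulo $W$, and then apply (P2). Their difference becomes $d-m$.

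Repeating this merges the two walkers modulo $W$. Merge all the walkers in turn, and then use (P1) to bring them to 0 modulo $W$. ∎

LEMMA 5. *If $X$ is a track and $1\le\sigma<g(X,X)$, then the conclusion of Theorem 2 holds for this $\sigma$.*

*Proof.* Let $W$ be the least period of $X$, and choose a rational $\sigma'$ with $\sigma<\sigma'<g(X,X)$. Let $\Omega$ be the program consisting of $m(T+1)$ steps (P1), beginning with label 0, followed by the program of Lemma 4. It carries 0 to some multiple $L$ of $W$.

By Lemma 3 there are moves $(0,0)\to(M,\sigma'M)\in W\mathbb Z^2$ on $(X,X)$ with $M$ arbitrarily large. Append each of the two programs of such a move to $\Omega$, and repeat the results periodically in both directions. This gives admissible labels $l_\tau$ and lags $\hat s_\tau\le\hat r_\tau$, $\tau\in\mathbb Z$, all repeating after some $N$ steps.

A walker which is under way when a copy of $\Omega$ begins makes a visit within the first $T+m$ steps of that copy. The remaining steps (P1) carry it to a multiple of $m$, and the rest of $\Omega$ carries it to a multiple of $W$. From then on it advances in every $N$ steps by $M+L$ under the lags $\hat s_\tau$, and by $\sigma'M+L$ under the lags $\hat r_\tau$.

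Index $P$ by the $n$ residues of $X$ modulo $W$, and put its ones in the positions $(p,p^+)$. Assign $p$ to the block whose number is congruent to $-p$. No block is empty, since $0,\dots,m-1\in X$. Set

$$j_i\equiv-l_{-i},\qquad s_i=\hat s_{-i},\qquad r_i=\hat r_{-i}.$$

Then $\{j_i\}$ is of the required kind. Equation (2.1) reads $e_p^{(i)}=\beta e_{p^+}^{(i')}$, where a walker visiting $p$ at time $-i$ visits $p^+$ at time $-i'$. Counting visits, we obtain

$$\log\mathscr R(s)=\frac{n(M+L)}{WN}\log\beta,\qquad \log\mathscr R(r)=\frac{n(\sigma'M+L)}{WN}\log\beta.$$

The ratio exceeds $\sigma$ when $M$ is large. ∎

Steep moves arise when one walker meets all the long lags and the other steps over them.

LEMMA 6. *Let admissible labels $l_\tau$ and lags $t_\tau$ be given for $\tau\in\mathbb Z$. Suppose that a walker on $X$ visits the consecutive points $p_0,p_1,\dots$ at times $c_0,c_1,\dots$. Suppose that a walker on $Y$ makes a visit at each time $c_k-1$, say to $y_k$, and that $l_{c_k-1}\equiv l_{c_k}-1$ for all $k$. Then*

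$$g(X,Y)\ge\limsup_{k\to\infty}\frac{y_k-y_0}{p_k-p_0}.$$

*Proof.* Restrict the labels and lags to $c_0-1\le\tau\le c_k-1$. Obtain $r$ from $t$ by replacing the last lag by 1, and obtain $s$ from $r$ by replacing the first lag by 1. The program with lags $s$ carries $p_0-1$ to $p_k$ on $X$. The program with lags $r$ carries $y_0$ to $y_k+1$ on $Y$. ∎

LEMMA 7. *In case* (C), *$g(\mathbb Z,\mathbb Z)\ge\kappa+1-m\ge2$. In case* (R), *$g(\mathbb Z,\mathbb Z)\ge3$.*

*Proof.* In case (C), take $l_\tau\equiv\tau$ and $c_k=k(\kappa+1)$, and use the lags

$$t_{c_k}=T,\qquad t_{c_k-1}=2,\qquad t_\tau=1\ \text{ otherwise}.\tag{3.2}$$

One walker visits $k$ at time $c_k$. Another makes its visits at the $\kappa+1-m$ times $c_k+m,\dots,c_{k+1}-1$, for each $k$.

In case (R), repeat the labels $0,0,1,0,1,1,0,1$ and the lags $3,1,1,2$, both beginning at $\tau=0$. One walker visits $k$ at time $c_k=4k$, and another makes a visit at every remaining time. In both cases Lemma 6 applies. ∎

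We can do better if the second track is tailored to the first.

LEMMA 8. *Let $m\ge2$. There are tracks $X_1,X_2,\dots$ with periods $W_1,W_2,\dots$ such that*

$$g(X_k,X_{k+1})\ge W_{k+1}/W_k\qquad\text{and}\qquad \lim_{k\to\infty}W_k^{1/k}=C.$$

*Proof.* Let $X$ be a track with $n$ points in a period $W$. Enumerate its points in increasing order as $p_k$, $k\in\mathbb Z$, with $p_0=0$. We first define labels and times $c_k$.

In case (C), let $l_\tau\equiv\tau$, $c_0=0$, and $c_{k+1}-c_k=D_a$, where $a=p_{k+1}-p_k$ and $D_a$ is as in the proof of Theorem 1.

In case (R), let $c_k=k(T+S-1)$ and $l_{c_k}\equiv p_k$. Let the labels at $c_k+1,\dots,c_k+T-1$ alternate and end with $p_{k+1}$. Give the $S-1$ times $c_k+T,\dots,c_{k+1}-1$ the label $p_{k+1}-1$. These last times form a maximal run of equal labels, and all other runs have length at most $2\le S-1$. So the labels are admissible.

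In both cases use the lags (3.2). Then a walker on $X$ visits $p_k$ at time $c_k$, and $l_{c_k-1}\equiv l_{c_k}-1$.

To the times $\tau\notin\{c_k\}$ assign integers $y(\tau)\equiv l_\tau$ as follows. In case (C), let $y(\tau)=\tau$. In case (R), let successive values increase by 1 if the labels differ and by 2 if they agree. Let $X'$ be the set of values. The labels and the set $\{c_k\}$ repeat after $c_n$ steps, so $X'$ has a period $W'$ containing $n'=c_n-n$ points.

The set $X'$ contains $im,\dots,im+m-1$ for some $i$. In case (C) this is because the $c_k$ are more than $m$ apart. In case (R) it is because a label 0 is followed by a label 1 somewhere among the times $\tau\notin\{c_k\}$. After subtracting $im$ from $y$, the set $X'$ is therefore a track.

By (3.2), a rest begun at a time outside $\{c_k\}$ ends at the next such time. Hence a walker on $X'$ visits $y(\tau)$ at every time $\tau\notin\{c_k\}$, and Lemma 6 gives $g(X,X')\ge W'/W$.

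Iterate this construction from $X_1=\mathbb Z$ and $W_1=n_1=m$. As $n_k\le W_k\le2n_k$, it suffices to show that $n_k^{1/k}\to C$. In case (R), $n'=(T+S-2)n$. In case (C), a period of $X$ contains $W-n$ gaps of length 2, so

$$W'=c_n=(\kappa+1)n+\varepsilon(W-n),\qquad W'-n'=n.$$

Thus $n_{k+1}=\kappa n_k+\varepsilon n_{k-1}$, with $n_0=0$. It follows that $n_k=m(C^k-\bar C^k)/(C-\bar C)$, where $\bar C=-\varepsilon/C$. By (2.3), $|\bar C|<1$. ∎

## 4. SHARPNESS OF THE UPPER BOUNDS

Lemma 5 requires the same track for both walkers, whereas Lemma 8 supplies a chain of different tracks. Put

$$G=\sup_X g(X,X).$$

Lemma 7, Lemma 5, and Theorem 1 show that $2\le G\le C$. We now prove that a long chain cannot have an average slope appreciably above $G$. If it did, short pieces of its members could be planted in a nearly optimal track so as to beat $G$. The pieces are arranged in a tower under a dilation, an idea borrowed from Rokhlin's lemma in ergodic theory (see [10]).

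THEOREM 3. *In either of the cases* (C) *and* (R), *any tracks $X_1,\dots,X_K$ satisfy*

$$\prod_{k=1}^{K-1}g(X_k,X_{k+1})\le G^{K+1}.$$

*Proof.* Suppose not. Choose rationals $\sigma_1,\dots,\sigma_{K-1}$ and $\bar\gamma>G$ such that $\sigma_1\cdots\sigma_{K-1}\ge\bar\gamma^{K+1}$, where each $\sigma_k$ either equals 1 or lies strictly between 1 and $g(X_k,X_{k+1})$. Put $\sigma_0=\sigma_K=1$, and define

$$\omega_0=1,\qquad\omega_{k+1}=\omega_k\sigma_k/\bar\gamma\quad(0\le k<K),\qquad\omega_{K+1}=1.$$

Then $\omega_K\ge\bar\gamma$, so

$$\omega_{k+1}\le\omega_k\sigma_k/\bar\gamma,\qquad0\le k\le K.\tag{4.1}$$

Let $\omega_-$ and $\omega_+$ be the least and the greatest of the $\omega_k$.

*Step 1: choice of constants.* Choose rationals $\zeta_0,\dots,\zeta_{K+1}\in(0,1)$ such that, for $\gamma=G$, none of the numbers

$$\gamma^k(\zeta_a-\zeta_b)-(\zeta_c-\zeta_d),\qquad 1\le k\le K+1,\quad a\ne b,\quad c,d\text{ arbitrary},\tag{4.2}$$

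is an integer. This is possible because $G>1$ makes each of these linear forms nonzero, so that only finitely many hyperplanes in the unit cube are excluded. Taking $c=d$ shows that the $\zeta_a$ are distinct.

Let $\Lambda=\{\zeta_0,\dots,\zeta_{K+1}\}+\mathbb Z$. Choose $\Delta>0$ and a neighborhood $U$ of $G$ such that distinct points of $\Lambda$ are at least $\Delta$ apart, and the numbers (4.2) have distance at least $2\Delta$ from $\mathbb Z$ for all $\gamma\in U$. Fix a rational $\delta>0$ with

$$\delta\bar\gamma^{K+1}\omega_+\le\Delta/2.\tag{4.3}$$

None of these choices depends on $\gamma$. We can therefore take a rational $\gamma\in U$, with $G<\gamma<\bar\gamma$, so close to $G$ that

$$\gamma-\eta_0/2<G,\qquad\text{where}\quad\eta_0=\delta\omega_-(1-\gamma/\bar\gamma).$$

Finally, choose a track $X_*$ with

$$g(X_*,X_*)>\gamma-\eta_0/2,\tag{4.4}$$

and put $X_0=X_{K+1}=X_*$. We shall construct a track $X$ with $g(X,X)\ge\gamma$.

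*Step 2: the tower.* Let

$$Z=\{z\in\Lambda:\operatorname{dist}(\gamma^kz,\Lambda)\ge\Delta\ \text{ for }1\le k\le K+1\}.$$

Fix an integer $i$. For each $k$, at most one of the $K+2$ points $i+\zeta_a$ violates the $k$th condition. Indeed, two such points would put one of the numbers (4.2) at distance less than $2\Delta$ from $\mathbb Z$. Hence $Z$ meets every interval $(i,i+1)$.

For $z\in Z$ and $0\le k\le K+1$, call $[\gamma^kz,\gamma^k(z+\delta)]$ an *interval of level $k$*. The left endpoints of these intervals are at least $\Delta$ apart. This is clear within one level, and for $k<k'$ it follows from

$$|\gamma^{k'}z'-\gamma^kz|=\gamma^k|\gamma^{k'-k}z'-z|\ge\Delta.$$

By (4.3), the intervals are disjoint and are separated by gaps of length at least $\Delta/2$.

If $q$ is the denominator of $\gamma$, then $Z+q^{K+1}=Z$. The family of intervals of level $k$ is thus invariant under translation by the integer $\gamma^kq^{K+1}$. Let $\Pi$ be a positive common multiple of these integers.

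Let $\omega(\xi)=\omega_k$ on the intervals of level $k$, and $\omega(\xi)=1$ elsewhere. Put

$$\Phi(\xi)=\int_0^\xi\omega,\qquad F(\xi)=(\Phi(\xi),\Phi(\gamma\xi)).$$

Then $\Phi$ is an increasing bijection of the real line, maps rationals to rationals, and satisfies $\Phi(\xi+\Pi)=\Phi(\xi)+\Phi(\Pi)$. For each interval $J$ of level $k$, give $\Phi(J)$ the *color* $X_k$. Give all other points the color $X_*$.

*Step 3: a polygonal path.* Let $J=[\xi_1,\xi_2]$ have level $k\le K$, and let $\xi_3$ be the left endpoint of the next interval of level at most $K$. By Step 2, the number $h=\xi_3-\xi_2$ lies in $[\Delta/2,2]$.

The interval $\gamma J$ has level $k+1$, so

$$F(\xi_2)-F(\xi_1)=(u,v),\qquad u=\omega_k|J|,\quad v=\gamma\omega_{k+1}|J|.$$

The interval $(\xi_2,\xi_3)$ meets no interval of level at most $K$. Consequently $(\gamma\xi_2,\gamma\xi_3)$ meets none of level at least 1. On both we have $\omega=1$, and both have images under $\Phi$ of color $X_*$. Thus

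$$F(\xi_3)-F(\xi_2)=(h,\gamma h).$$

Put $\eta=u-v/\sigma_k$. By (4.1) and (4.3),

$$\eta_0\le u(1-\gamma/\bar\gamma)\le\eta\le u\le\Delta/2\le h.$$

Join $F(\xi_1)$ to $F(\xi_3)$ by three segments, with the successive displacements

$$(v/\sigma_k,\,v),\qquad(\eta,\,\eta),\qquad(h,\,\gamma h-\eta).$$

Along the first segment the two coordinates have colors $X_k$ and $X_{k+1}$, and the slope is $\sigma_k$. The second segment has slope 1. In the interior of the third, both coordinates have color $X_*$, and by (4.4) its slope satisfies

$$1<\gamma-1\le\gamma-\eta/h\le\gamma-\eta_0/2<g(X_*,X_*).$$

Doing this for every $J$ produces an infinite polygonal path with rational vertices. The path is invariant under translation by $q\Phi(\Pi)(1,\gamma)$, and it has only finitely many segments up to this translation.

*Step 4: the track.* Let $W$ be a common period of $X_*,X_1,\dots,X_K$. Magnify the colored line and the path by a sufficiently divisible integer $M$. Then $M\Phi(\Pi)$, the endpoints of the colored intervals, and the coordinates of all vertices are multiples of $W$.

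Let $X$ be the set of integers which agrees, on each colored interval, with the track giving its color. Every multiple of $W$ belongs to all these tracks. Hence $X$ is a track, with period $M\Phi(\Pi)$.

The magnified segments of slope 1 are moves on $(X,X)$ by (3.1). For sufficiently divisible $M$, Lemma 3 and translation invariance show that each of the other segments is a move on its pair of colors. A move depends only on the portions of the tracks between its endpoints, so these segments are moves on $(X,X)$ as well. Concatenating them gives arbitrarily long moves of slope $\gamma$. Thus $g(X,X)\ge\gamma>G$, a contradiction. ∎

*Proof of Theorem 2.* If $m=1$, then $C=\kappa$, and Lemma 7 gives $G\ge C$. If $m\ge2$, then Lemma 8 and Theorem 3 give $W_K/W_1\le G^{K+1}$ for every $K$. Taking $K$th roots and letting $K\to\infty$, we again obtain $G\ge C$. So for every $\sigma$ with $1\le\sigma<C$ there is a track $X$ with $g(X,X)>\sigma$, and Lemma 5 completes the proof. ∎

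COROLLARY 2. *The formulas* (1.4) *and* (1.5) *remain valid if $B$ is restricted to positive matrices of a prescribed spectral radius $\beta\in(0,1)$ and all sequences are periodic. For $m\ge3$, formula* (1.4) *also remains valid if $B$ is restricted to block Jacobi matrices of nonsingular M-matrices.*

*Proof.* For sequences of period $N$, the number $\mathscr R^N$ is the spectral radius of the map which advances $T$ consecutive errors through one period. It is therefore continuous in $B$. In Theorem 2 we may thus replace $P$ by a nearby positive stochastic matrix, which proves the first assertion.

If $m\ge3$, then $p^+-p\in\{1,2\}$ is never divisible by $m$. The matrix $\beta P$ of Lemma 5 then has zero diagonal blocks, and it is the block Jacobi matrix of the nonsingular M-matrix $I-\beta P$. ∎

We close with two remarks. First, for $m\ge2$ the exponent $C_{m,T}$ is irrational, because the other zero of $x^2-\kappa x-\varepsilon$ is a nonzero algebraic integer of modulus less than 1. When $\varepsilon=1$, the exponent equals $(\alpha+\kappa)/\alpha$, where $\alpha>1$ solves $1/\alpha+1/(\alpha+\kappa)=1$. This is the equation of the complementary sequences in the generalized Wythoff game (Fraenkel [8]). It appears here because the visiting times of the two walkers in Lemma 8 partition the integers.

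Second, the proof of Theorem 3 is indirect, and we have not estimated the order of a matrix needed to come within a given distance of the supremum. In the cyclic case with $T\ge m+2$, Lemmas 5 and 7 show that every ratio below $\kappa+1-m$ is already exceeded with an $m\times m$ matrix.
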